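# A SHORT PROOF OF THE CHARACTERIZATION OF STRICT CONVEXITY FOR LOCALLY LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pastor (Rocky Mountain J. Math. **39** (2009), Theorem 4.2) characterized strict convexity of a locally Lipschitz function on an open convex subset of a real Banach space by Dini-type derivatives of its Clarke generalized gradient. We give a short proof of this theorem under the same assumptions. Both implications come from one mean value inequality, obtained by comparing the function on a segment with an interpolating parabola.

*AMS Mathematics subject classification.* 26B25, 49J52, 52A41.

*Keywords and phrases.* Strict convexity, locally Lipschitz function, Clarke generalized gradient, Dini derivative, divided difference.

## 1. Introduction and preliminaries.

A twice differentiable function on an open interval is strictly convex exactly when its second derivative is nonnegative everywhere and positive on a dense set. Pastor [**11**, Theorem 4.2] extended this test to locally Lipschitz functions on open convex subsets of a Banach space. In his version, the second derivative is replaced by lower and upper limits of difference quotients of the Clarke generalized gradient.

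The proof in [**11**] has two layers. The first is a theory of set-valued mappings. A monotonicity test is established by continuous induction and is then turned, through a mirror-image test and a constancy test, into a criterion for strict monotonicity. The second layer is the equivalence between strict convexity of a function and strict monotonicity of its generalized gradient, for which Clarke [**2**, Proposition 2.2.9] is quoted. The usual proof of that equivalence rests on a nonsmooth mean value theorem such as Lebourg's [**7**]. We know of no other proof of Pastor's theorem.

The aim of this note is to prove the theorem without either layer. The one substantial step, Lemma 3.1, uses only the existence of extrema of a continuous function on a compact interval. Section 2 introduces the derivatives and credits earlier work, Section 3 contains the proof, and Section 4 discusses its scope.

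Let $X$ be a real Banach space with dual $X^*$ and unit sphere $S_X$. Let $U\subset X$ be open and convex, and let $f:U\to\mathbf R$ be locally Lipschitz. Arithmetic operations on sets, and inequalities between sets of real numbers, are understood elementwise. For $x\in U$ and $v\in X$, Clarke's directional derivatives and generalized gradient are

$$f^\circ(x;v)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{f(y+\lambda v)-f(y)}{\lambda},\qquad f_\circ(x;v)=\liminf_{y\to x,\ \lambda\downarrow0}\frac{f(y+\lambda v)-f(y)}{\lambda},$$

$$\partial_cf(x)=\{x^*\in X^*:\langle x^*,v\rangle\le f^\circ(x;v)\text{ for all }v\in X\}.$$

We quote only one fact from nonsmooth analysis. It is the Hahn–Banach theorem for the continuous sublinear function $f^\circ(x;\cdot)$, combined with the identity $f_\circ(x;v)=-f^\circ(x;-v)$.

**Proposition 1.1** [**2**, Propositions 2.1.1 and 2.1.2]. *For all $x\in U$ and $v\in X$,*

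$$\langle\partial_cf(x),v\rangle=[\,f_\circ(x;v),\,f^\circ(x;v)\,].$$

## 2. The derivatives along a line.

For $z\in U$ and $h\in S_X$, the derivatives used in [**11**] are

$$f'^{\,l}_+(z;h,h)=\liminf_{t\downarrow0}\ \inf\frac{\langle\partial_cf(z+th)-\partial_cf(z),h\rangle}{t},$$

$$f'^{\,U}(z;h,h)=\limsup_{t\to0}\ \sup\frac{\langle\partial_cf(z+th)-\partial_cf(z),h\rangle}{t}.$$

Given $x\in U$ and $h\in S_X$, let $J$ be the open interval $\{t\in\mathbf R:x+th\in U\}$. For $t\in J$, put

$$g(t)=f(x+th),\qquad G(t)=\langle\partial_cf(x+th),h\rangle .$$

The two derivatives at the point $x+ch$, $c\in J$, are then

$$L(c)=\liminf_{t\downarrow c}\ \inf\frac{G(t)-G(c)}{t-c},\qquad M(c)=\limsup_{t\to c}\ \sup\frac{G(t)-G(c)}{t-c}.$$

For $a<r<b$ in $J$, let $q$ be the polynomial of degree at most two that agrees with $g$ at $a,r,b$. Write $k(a,r,b)$ for the constant $q''$. If $\ell$ is the affine function that agrees with $g$ at $a$ and $b$, then

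$$\ell(r)-g(r)=\tfrac12\,k(a,r,b)\,(r-a)(b-r).\tag{1}$$

Thus $g$ is convex if and only if $k\ge0$ for all triples, and strictly convex if and only if $k>0$ for all triples.

The test for ordinary convexity by $f'^{\,l}_+$ is due to Pastor [**9**], and the induction argument of [**11**] is credited there to [**10**]. Convexity tests using other second-order Dini derivatives were given by Huang and Ng [**5**] and by Ginchev and Ivanov [**4**]. For recent work, see [**8**] on convexity and [**1**] on strict convexity.

The ideas behind our proof are classical. Comparison with a parabola goes back to Schwarz. It underlies his mean value theorem for divided differences (see [**3**, Section 8]) and the convexity test by the second symmetric derivative (see [**12**, Chapter I, Section 10]). Reading off the sign of a Dini derivative at an extremum is the standard proof of the first-order mean value inequality (see [**6**, Section 2]). Our contribution is to combine these devices so that they bound $L$ and $M$ directly.

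## 3. Strict convexity.

We keep the notation of Section 2.

**Lemma 3.1.** *For any $a<r<b$ in $J$, there are $c,d\in(a,b)$ such that*

$$L(c)\le k(a,r,b)\le M(d).$$

*Proof.* For $t\in J$, put

$$p(t)=\limsup_{s\uparrow t}\frac{g(t)-g(s)}{t-s}.$$

These quotients are among those defining $f_\circ(x+th;h)$ and $f^\circ(x+th;h)$, with $y=x+sh$ and $\lambda=t-s$. Hence $p(t)\in G(t)$ by Proposition 1.1. The continuous function $\psi=g-q$ vanishes at $a,r,b$, and

$$p(t)-q'(t)=\limsup_{s\uparrow t}\frac{\psi(t)-\psi(s)}{t-s}.\tag{2}$$

Since $\psi(a)=\psi(r)=\psi(b)$, the maximum of $\psi$ on $[a,b]$ is attained at some $c\in(a,b)$. By (2), $p(c)\ge q'(c)$.

Take any $e\in(c,b)$. Since $\psi(e)\le\psi(c)$, the minimum of $\psi$ on $[c,e]$ is attained at some $t\in(c,e]$. By (2), $p(t)\le q'(t)$. Therefore

$$\frac{p(t)-p(c)}{t-c}\le\frac{q'(t)-q'(c)}{t-c}=k(a,r,b).$$

The left side belongs to $(G(t)-G(c))/(t-c)$, and $e$ may be arbitrarily close to $c$. So $L(c)\le k(a,r,b)$.

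Now interchange maximum and minimum, keeping the same $p$. We obtain $d\in(a,b)$ with $p(d)\le q'(d)$, and points $t>d$ arbitrarily close to $d$ with $p(t)\ge q'(t)$. So $M(d)\ge k(a,r,b)$. □

The next lemma is the familiar subgradient inequality (compare [**2**, Proposition 2.2.7]). We include its proof.

**Lemma 3.2.** *If $f$ is convex and $s<t$ in $J$, then*

$$G(s)\le\frac{g(t)-g(s)}{t-s}\le G(t).$$

*Proof.* Let $z,z+v\in U$. For $y$ near $z$ and $0<\lambda\le1$, convexity gives

$$\frac{f(y+\lambda v)-f(y)}{\lambda}\le f(y+v)-f(y).$$

By continuity, $\langle\partial_cf(z),v\rangle\le f^\circ(z;v)\le f(z+v)-f(z)$. Apply this with $z=x+sh$, $v=(t-s)h$, and then with $z=x+th$, $v=(s-t)h$. □

**Theorem 3.1** (Pastor [**11**, Theorem 4.2]). *A locally Lipschitz function $f$ on an open convex subset $U$ of a real Banach space $X$ is strictly convex if and only if, for all $x\in U$ and $h\in S_X$,*

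(i) *$f'^{\,l}_+(x;h,h)\ge0$, and*

(ii) *the points $z$ of $I_{x,h}=(x+\mathbf Rh)\cap U$ with $f'^{\,U}(z;h,h)>0$ form a dense subset of $I_{x,h}$.*

*Proof.* The two conditions say that, for every choice of $x$ and $h$, we have $L\ge0$ on $J$ and the set $\{M>0\}$ is dense in $J$.

Let $f$ be strictly convex. Lemma 3.2 gives $L\ge0$. For any $a<r<b$ in $J$ we have $k(a,r,b)>0$, so Lemma 3.1 gives $d\in(a,b)$ with $M(d)>0$. Thus (i) and (ii) hold.

Conversely, assume (i) and (ii). By (i) and Lemma 3.1, $k\ge0$ for all triples on every line, so $f$ is convex. Suppose that $k(a,r,b)=0$ for some triple on some line. By (1), the convex function $g$ meets its chord over $[a,b]$ at an interior point. Hence $g$ is affine on $[a,b]$, say with slope $\sigma$. For $t\in(a,b)$, Lemma 3.2 applied to $a<t$ and to $t<b$ gives $\sigma\le G(t)\le\sigma$. So $M=0$ on $(a,b)$, contrary to (ii). Therefore $k>0$ for all triples on every line, and $f$ is strictly convex. □

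## 4. Discussion of Theorem 3.1.

**4.1. Condition (ii).** Let $f'^{\,U}_+$ be defined like $f'^{\,U}$, but with $t\downarrow0$ in place of $t\to0$. The proof of Lemma 3.1 uses only points $t>d$, so it shows that

$$k(a,r,b)\le f'^{\,U}_+(x+dh;h,h).$$

Since also $f'^{\,U}_+\le f'^{\,U}$, Theorem 3.1 remains true with the one-sided derivative $f'^{\,U}_+$ in (ii).

**4.2. Scope of the argument.** The proof works with the function $f$ itself, which is why it needs no monotonicity criterion and no passage from monotonicity back to convexity. It does not reprove the intermediate result on arbitrary set-valued mappings [**11**, Theorem 4.1], or the separate convexity test for regular functions [**11**, Theorem 3.1]. Neither is needed for the characterization above.
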